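\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Disc}{\textnormal{Disc}}
\newcommand{\Viab}{\textnormal{Viab}}

\title{\LARGE \bf Viability of Grid Cells: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the theorem of Liniger and Lygeros on making the viability kernel robust against space discretization. For Lipschitz dynamics, it asserts that a certain discriminating kernel is a viability domain, that it can be reached in one step from every state in its cells, and that it converges to the viability kernel. We prove the first assertion as stated. The other two are false as stated, as we show by scalar examples. We then give a three-line argument for the cell guarantee. It applies to the original kernel and algorithm when the control enters additively, and to a corrected kernel for every Lipschitz system. No construction can have both the cell guarantee and convergence without a further hypothesis. The corrected kernel converges if the sets that are invariant with a positive margin have dense union in the viability kernel.
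\end{abstract}

\section{Introduction}
The viability kernel collects the states from which a controlled system can respect its constraints forever \cite{Aubin}. It is usually computed on a grid \cite{SaintPierre,CQS}, whereas a controller has to act at states between the grid points. In their work on autonomous racing, Liniger and Lygeros \cite{LL} address this gap by treating the discretization error as an opponent in a game. Their main theoretical result is \cite[Propositions 2 and 3]{LL}, where the numbering follows the arXiv version. The proof of its grid version passes through a kernel with finite states and continuous disturbances, a comparison of trajectories, and a characterization of victory domains.

Guarantees for whole cells are also central to symbolic control. There one fixes a control and encloses the image of a cell by a growth bound \cite{Zamani,RWR} or by interval arithmetic \cite{LiLiu}. In game terms the control moves first, which gives the leadership kernel, an alternative that \cite{LL} mentions without working out the cell guarantee. Maximal invariant sets under disturbances go back to \cite{Bertsekas}. Disturbances that depend on the control are studied in \cite{Rakovic}, and measured and unmeasured disturbances are compared in \cite{Measured}. The role of a robustness margin in inner approximation is known from \cite{LiLiu,RT}.

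Our aim is a simpler proof of the result of \cite{LL}. We do not prove that result in its printed form, because two of its assertions are false. We make three contributions instead. First, we give counterexamples to the cell guarantee, with and without a grid, and to the convergence claim. We are not aware of an earlier record of these failures.

Second, we prove the cell guarantee under the original Lipschitz assumption, for a corrected kernel. The error is split into a part common to all controls, which the controller may observe, and a remainder, which it must withstand. The proof is then a single identity, valid with or without a grid. If there is no remainder, it proves the guarantee for the unchanged construction of \cite{LL}. If there is no common part, it reduces to the growth bound argument of \cite{Zamani,RWR}, and we claim no novelty for that case.

Third, we determine how far these corrections can be relaxed. We identify the most permissive sound test that uses only the successors of a grid point and the Lipschitz constant. We also give a sufficient condition for convergence, in the spirit of \cite{LiLiu,RT}, and show that it is necessary when the remainder bound is positive and the constraint set is the closure of its interior.

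Section \ref{sec:kernels} recalls the kernels and states the claims of \cite{LL}. Section \ref{sec:robust} contains the counterexamples and the corrected results. Section \ref{sec:model} discusses the racing model, and Section \ref{sec:conclusion} concludes. The Appendix proves an elementary fact about boxes that is needed only for the original algorithm.

\section{Viability and discriminating kernels}\label{sec:kernels}
Consider the system $x_{k+1}=f(x_k,u_k)$ with a nonempty compact control set $U\subset\mathbb{R}^m$ and a closed constraint set $K\subset\mathbb{R}^n$. We write $\|\cdot\|$ for the infinity norm and $B$ for its closed unit ball. For $r>0$, the \emph{cell} of $x$ is $x+rB$. The following assumption from \cite{LL} is in force throughout.

\begin{assumption}\label{as:lip}
The map $f$ is continuous in $u$, and there is $L>0$ with $\|f(x,u)-f(y,u)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$ and $u\in U$.
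\end{assumption}

\subsection{Kernels in continuous space}
Put $F(x)=\{f(x,u)\mid u\in U\}$. For $v\in LrB$ put $G(x,v)=F(x)+v$ and $G^r(x,v)=G(x,v)+rB$.

\begin{definition}[\cite{SaintPierre,CQS}]
A set $D$ is a \textbf{viability domain} of $F$ if $F(x)$ meets $D$ for every $x\in D$. It is a \textbf{discriminating domain} of $G$ if $G(x,v)$ meets $D$ for every $x\in D$ and $v\in LrB$. The largest closed subsets of $K$ with these properties are the \textbf{kernels} $\Viab_F(K)$ and $\Disc_G(K)$. The same terms apply to other set-valued maps.
\end{definition}

\subsection{The finite algorithm}\label{sec:algo}
Let $X_h$ be a translate of $2r\mathbb{Z}^n$, and put $K_h=K\cap X_h$ and $F_h^r(x)=(F(x)+rB)\cap X_h$. For computations, $K$ is compact and $U$ is replaced by a finite subset, which we again call $U$.

Algorithm 1 of \cite{LL} subdivides $LrB$ into cubes by a square grid $V_h$ that includes its corners. Given a current set $D\subset K_h$ and a point $x\in D$, it selects for each $c\in V_h$ a box of largest volume among those of the form
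\begin{align}\label{eq:box}
Q_c=\{v\in LrB\mid f(x,u)+v\in z+rB\},\qquad u\in U,\quad z\in D,
\end{align}
that contain $c$. The point $x$ is kept if all these boxes exist and neighboring boxes overlap. The purpose of this check in \cite{LL} is to certify that the boxes cover $LrB$. We take it to mean that $Q_c\cap Q_{c'}\ne\emptyset$ whenever $c$ and $c'$ are vertices of a common cube. The algorithm starts from $K_h$ and stops when no point is removed. We denote its output by $A_h$.

\subsection{The claims}
Propositions 2 and 3 of \cite{LL}, together with the inner approximation in its Appendix A, assert the following under Assumption \ref{as:lip}.
\begin{itemize}
\item[(A)] \emph{Inner approximation.} $\Disc_G(K)$ is a viability domain of $F$. The set $A_h$ is a viability domain of $F_h^r$ and lies in $\Disc_{G^r}(K)\cap X_h$.
\item[(B)] \emph{Cell guarantee.} For every $\hat x\in\Disc_G(K)+rB$ there is $u\in U$ with $f(\hat x,u)\in\Disc_G(K)$. For every $\hat x\in A_h+rB$ there is $u\in U$ with $f(\hat x,u)\in A_h+rB$.
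\item[(C)] \emph{Convergence.} $\lim_{r\to0}\Disc_G(K)=\Viab_F(K)$.
\end{itemize}
The grid part of (B) is written as in the restatement \cite[Proposition 6]{LL}. The sets in (C) grow as $r$ decreases, and the limit of such a family is the closure of its union.

\section{Robustness against space discretization}\label{sec:robust}
\subsection{Errors that depend on the control}
The proof of (B) in \cite{LL} combines two facts. For every $u$, the error $v=f(\hat x,u)-f(x,u)$ lies in $LrB$. For every $v\in LrB$, some $u$ brings $f(x,u)+v$ into the kernel. These facts need not produce a matching pair $(u,v)$, since the control that answers an error may itself cause a different one.

\begin{example}[(B) fails in continuous space]\label{ex:cont}
Let $U=\{-1,1\}$, $K=[-2,2]$, $0<r\le1$, and
\begin{align*}
f(x,u)=u\max\{1,\,2|x|-1\},\qquad L=2.
\end{align*}
Outside $[-1,1]$, the quantity $|x|-1$ doubles at each step, so no such state belongs to a viability domain in $K$. For $x\in[-1,1]$ and $|v|\le 2r$, a control $u$ with $uv\le0$ gives $f(x,u)+v=u+v\in[-1,1]$. Hence $\Disc_G(K)=[-1,1]$. The state $\hat x=1+r\in K$ lies in the cell of $1$, but its successors are $\pm(1+2r)$. In fact, every trajectory from $\hat x$ leaves $K$.
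\end{example}

\begin{example}[(B) fails on the grid]\label{ex:grid}
Let $U=\{-1,1\}$, $X_h=2r\mathbb{Z}$, $K=[-r,r]$, and
\begin{align*}
f(x,u)=u\,(|x|+r/2),\qquad L=1.
\end{align*}
Then $K_h=\{0\}$, and the disturbance grid prescribed in \cite{LL} is $V_h=\{-r,r\}$. At $x=0$, the controls $1$ and $-1$ give $Q_{-r}=[-r,r/2]$ and $Q_r=[-r/2,r]$. These boxes overlap and cover $[-r,r]$, so $A_h=\{0\}$. However, the successors of $\hat x=3r/4$ are $\pm5r/4\notin A_h+rB$. Moreover, $|x_{k+1}|=|x_k|+r/2$ along every trajectory, so $\Viab_F(K)$ is empty.
\end{example}

\subsection{Inner approximation with a cell guarantee}
Choose any splitting
\begin{align}\label{eq:split}
f(x,u)=a(x)+b(x,u),
\end{align}
where $a$ has Lipschitz constant $\alpha\ge0$ and every $b(\cdot,u)$ has Lipschitz constant $\beta\ge0$. This is no restriction on $f$, since $a=0$, $\alpha=0$, $\beta=L$ is always allowed. We say that $x$ \emph{passes the test} for a target $T\subset\mathbb{R}^n$ if
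\begin{align}\label{eq:test}
\forall v\in\alpha rB\quad\exists u\in U:\qquad f(x,u)+v+\beta rB\subset T.
\end{align}

\begin{proposition}\label{prop:cell}
If $x$ passes the test for $T$, then for every $\hat x\in x+rB$ there is $u\in U$ with $f(\hat x,u)\in T$.
\end{proposition}
\begin{IEEEproof}
The vector $v=a(\hat x)-a(x)$ lies in $\alpha rB$ and involves no control. For the control $u$ that \eqref{eq:test} assigns to it,
\begin{align*}
f(\hat x,u)=f(x,u)+v+\big(b(\hat x,u)-b(x,u)\big)\in f(x,u)+v+\beta rB\subset T.
\end{align*}
\end{IEEEproof}

The target is arbitrary, so one definition serves with and without a grid. In continuous space, consider sets $D\subset K$ and put $T(D)=D$. On the grid, consider sets $D\subset K_h$ and fix one of the two targets
\begin{align}\label{eq:targets}
T(D)=D+rB\qquad\text{or}\qquad T(D)=\{y\mid (y+rB)\cap X_h\subset D\}.
\end{align}
The first asks that some nearest grid point lie in $D$. The second asks that all of them do, and is contained in the first.

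\begin{definition}
A set $D$ is \textbf{admissible} if each of its points passes the test for $T(D)$. The \textbf{corrected kernel} $D_r$ is the union of all admissible sets.
\end{definition}

Since $T$ is monotone, $D_r$ is admissible. It is also closed. This is clear on the grid. In continuous space, the closure of an admissible set is admissible: fix $v$, let $x_i\to x$, and pass to a convergent subsequence of the controls in \eqref{eq:test}.

\begin{proposition}\label{prop:main}
Under Assumption \ref{as:lip}, for every splitting \eqref{eq:split} and every $r>0$, the following hold.
\begin{itemize}
\item[1)] For every $\hat x\in D_r+rB$ there is $u\in U$ with $f(\hat x,u)\in T(D_r)$.
\item[2)] In continuous space, $D_r$ is a viability domain of $F$, and hence $D_r\subset\Viab_F(K)$.
\item[3)] On the grid, $D_r$ is a viability domain of $F_h^r$, and $D_r+rB$ is a viability domain of $F$. In particular, $D_r+rB\subset\Viab_F(K)$ if the cells of $D_r$ lie in $K$.
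\end{itemize}
\end{proposition}
\begin{IEEEproof}
Statement 1) is Proposition \ref{prop:cell} with $T=T(D_r)$. Statements 2) and 3) follow from it, because $T(D_r)=D_r$ in continuous space and $T(D_r)\subset D_r+rB$ on the grid.
\end{IEEEproof}

\subsection{The original kernel and algorithm}
The same argument settles the unchanged construction.

\begin{proposition}\label{prop:orig}
Under Assumption \ref{as:lip}, the following hold.
\begin{itemize}
\item[1)] Claim (A) is true.
\item[2)] Claim (B) is true if $f(x,u)=a(x)+b(u)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Let $(D,T)$ be $(\Disc_G(K),\Disc_G(K))$ or $(A_h,A_h+rB)$. In both cases
\begin{align}\label{eq:cover}
\forall x\in D\quad\forall v\in LrB\quad\exists u\in U:\qquad f(x,u)+v\in T.
\end{align}
In the first case this is the definition. In the second, it holds because the boxes \eqref{eq:box} of the final iteration cover $LrB$, by Proposition \ref{prop:boxes} in the Appendix.

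1) Setting $v=0$, as in \cite{LL}, gives both viability statements. For the closed set $A_h\subset K$, condition \eqref{eq:cover} says exactly that it is a discriminating domain of $G^r$. Hence $A_h\subset\Disc_{G^r}(K)$.

2) We may take $\alpha=L$ and $\beta=0$. Then \eqref{eq:cover} says that every point of $D$ passes the test for $T$, and Proposition \ref{prop:cell} applies.
\end{IEEEproof}

The original algorithm examines $x$ using only $f(x,\cdot)$, $L$, $r$ and the current target. Among tests that use only these data and are sound for every system satisfying Assumption \ref{as:lip}, the test \eqref{eq:test} with $\alpha=0$ and $\beta=L$ is the most permissive.

\begin{proposition}\label{prop:sharp}
Let $U$ be finite, and suppose that $f(x,u)+LrB\not\subset T$ for every $u\in U$. Then there is $\tilde f$ satisfying Assumption \ref{as:lip} with the same $L$, such that $\tilde f(x,\cdot)=f(x,\cdot)$ and $\tilde f(\hat x,u)\notin T$ whenever $\|\hat x-x\|=r$ and $u\in U$.
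\end{proposition}
\begin{IEEEproof}
Choose $w_u\in LrB$ with $f(x,u)+w_u\notin T$, and put $\tilde f(y,u)=f(x,u)+w_u\|y-x\|/r$.
\end{IEEEproof}

\subsection{Convergence to the viability kernel}
Claim (C) fails for a different reason, and no choice of kernel with the cell guarantee can repair it.

\begin{example}[(C) fails]\label{ex:conv}
Let $f(x,u)=x$, $L=1$ and $K=[0,1]$, so that $\Viab_F(K)=K$. A discriminating domain $D\subset K$ satisfies $D+rB\subset D$ and, being bounded, is empty. Thus $\Disc_G(K)=\emptyset$ for every $r>0$. The same inclusion holds for any $D\subset K$ with the continuous-space guarantee in (B), so every such set is empty too.
\end{example}

We say that a set $S$ has \emph{margin} $\delta>0$ if $S+\delta B\subset K$ and $F(x)$ meets $S$ for every $x\in S+\delta B$. Let $M$ be the closure of the union of all sets with a positive margin.

\begin{proposition}\label{prop:conv}
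Under Assumption \ref{as:lip}, for a fixed splitting \eqref{eq:split}, the following hold.
\begin{itemize}
\item[1)] If $S$ has margin $\delta\ge(\alpha+\beta+1)r$, then $S\subset T(D_r)$, with or without a grid.
\item[2)] In continuous space, $M\subset\lim_{r\to0}D_r\subset\Viab_F(K)$. Thus $D_r$ converges to $\Viab_F(K)$ if $M=\Viab_F(K)$.
\item[3)] In continuous space, if $\beta>0$ and $K$ is the closure of its interior, then $\lim_{r\to0}D_r=M$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
1) Let $D=S+\delta B$, intersected with $X_h$ in the grid case. For each of the targets, $S+(\alpha+\beta)rB\subset T(D)$. Every $x\in D$ has a successor in $S$, so $D$ is admissible. Hence $S\subset T(D)\subset T(D_r)$.

2) The sets $D_r$ grow as $r$ decreases. Apply 1) and Proposition \ref{prop:main}.

3) Fix $r$, and put $\varepsilon=\beta r/(L+1)$ and $E=K\cap(D_r+\varepsilon B)$. By \eqref{eq:test} with $v=0$ and Assumption \ref{as:lip}, every $y\in E$ has a control with $f(y,u)+\varepsilon B\subset D_r\subset E$. Therefore $\{y\mid y+\delta B\subset E\}$ has margin $\delta$ for $0<\delta\le\varepsilon$, and the interior of $E$ lies in $M$. Each $x\in D_r$ is a limit of interior points of $K$, and those at distance less than $\varepsilon$ from $x$ are interior to $E$. Hence $D_r\subset M$.
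\end{IEEEproof}

A set with the continuous-space guarantee in (B), whose cells lie in $K$, has margin $r$. Consequently, if any family of such sets converges to the viability kernel, then so does $D_r$. For $f(x,u)=a(x)+b(u)$, the choice $\alpha=L$, $\beta=0$ gives $D_r=\Disc_G(K)$. For these systems, claim (C) therefore holds whenever $M=\Viab_F(K)$.

\subsection{Computing the kernel and viable controls}
Let $K_h$ and $U$ be finite. Start from $D=K_h$ and repeatedly delete the points that fail the test for $T(D)$. By monotonicity, no point of $D_r$ is deleted. The final set is admissible, so it equals $D_r$.

Each test is finite. Both targets in \eqref{eq:targets} are unions of relatively open faces of grid cells, including the cell interiors. The faces met by $f(x,u)+v+\beta rB$ are determined by the position of each $v_j$ relative to the numbers
\begin{align*}
z_j+r\pm\beta r-f_j(x,u),\qquad z\in X_h,\quad u\in U.
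\end{align*}
Finitely many of these lie in $[-\alpha r,\alpha r]$. It suffices to let each $v_j$ range over them, the two endpoints, and one value in each gap. For $\alpha=0$, only $v=0$ is tested.

At a state $\hat x$ in the cell of $x\in D_r$, the controller applies the control assigned to $v=a(\hat x)-a(x)$. With the second target in \eqref{eq:targets}, repeating this step gives $(x_{k+1}+rB)\cap X_h\subset D_r$ for all $k\ge0$. The predictive control problem \cite[Eq.~(10)]{LL}, posed with $D_r$, is therefore recursively feasible from $D_r+rB$ for every horizon.

\section{The path planning model}\label{sec:model}
In the racing model of \cite{LL}, a control $u$ selects a segment of constant body velocity. The position $p\in\mathbb{R}^2$ and the heading $\varphi\in\mathbb{R}$ are updated by
\begin{align*}
f\big((p,\varphi),u\big)=(p,\varphi)+\big(R(\varphi)d_u,\theta_u\big).
\end{align*}
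Here $R(\varphi)$ is the planar rotation, and $d_u$ and $\theta_u$ are the displacement and turn of the segment. The discrete mode is known exactly and only restricts the available controls.

Since $\|(R(\hat\varphi)-R(\varphi))d_u\|\le\|d_u\|_2|\hat\varphi-\varphi|$, Proposition \ref{prop:cell} applies in each mode with $a(x)=x$, $\alpha=1$ and $\beta=\max_u\|d_u\|_2$. The controller may thus react to its offset within the cell, and needs a margin only for the rotation of the segment. That rotation error depends on $u$, so statement 2) of Proposition \ref{prop:orig} does not cover this model. Our counterexamples concern the general theorem. They do not decide whether the particular kernels computed in \cite{LL} have the cell guarantee, and they do not affect the measurements reported there.

\section{Conclusion}\label{sec:conclusion}
Of the three assertions of \cite{LL}, the inner approximation (A) holds as stated. The cell guarantee (B) is false in general. One identity proves it for the original construction when the control enters additively, and for the corrected kernel under the original Lipschitz assumption. Convergence (C) is also false in general, and holds for the corrected kernel when the sets with a positive margin have dense union in the viability kernel.

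\appendices
\section{Overlapping boxes}
The following fact, applied to each cube of the disturbance grid, shows that the check in Section \ref{sec:algo} yields a covering. Its first step is the classical Helly property of boxes.

\begin{proposition}\label{prop:boxes}
Let $C$ be an axis-parallel cube. For each vertex $c$ of $C$, let $Q_c$ be a compact axis-parallel box containing $c$. If these boxes intersect pairwise, they cover $C$.
\end{proposition}
\begin{IEEEproof}
Let $p_j$ be the largest lower endpoint of the boxes in coordinate $j$. By pairwise intersection, $p_j$ exceeds no upper endpoint, so $p$ lies in every box. Given $v\in C$, choose the vertex $c$ whose $j$th coordinate is the upper one if $v_j\ge p_j$, and the lower one otherwise. Each $v_j$ lies between $p_j$ and $c_j$, so $v\in Q_c$.
\end{IEEEproof}

\end{document}
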